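# THE PRICE OF IRREVOCABILITY IN BANDIT PROBLEMS WITH RESPONSE DELAYS

Claude

*Autonomous unpublished manuscript*

A bandit policy is irrevocable if it never returns to an arm that it has stopped pulling. Caro and Yoo (2010) asked whether such policies remain effective when responses are delayed. This article answers the question for discounted Markovian bandits with nonnegative rewards and a constant delay $\ell\ge1$. The worst-case ratio of the unrestricted optimum to the irrevocable optimum is exactly $\ell+1$, for any number of simultaneous pulls, and Beta-Bernoulli arms approach it. When each arm may be used in $r$ separate runs, we determine the worst-case ratio, as the discount factor tends to one, within an absolute additive constant. It is $(\ell/r!)^{1/r}+O(1)$ for fixed $r$, and it is bounded exactly when $r=\Omega(\log\ell)$. In the same limit, we find the exact asymptotic loss for an unlimited supply of Bernoulli arms with uniform priors. Irrevocability multiplies that loss by $\sqrt{1+\ell/2}$.

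## 1. INTRODUCTION

### 1.1. Motivation

A decision maker who faces a response delay can try a project, turn to others while the outcome is pending, and come back if the news is good. In many applications, however, coming back is difficult.

- **Dynamic Assortment** (Caro and Gallien [3]). Sales are seen only after a lead time, and repeatedly withdrawing and relaunching a product is costly.
- **Clinical Trials** (Farias and Madan [8]). Outcomes take time to observe, and it may be unacceptable to resume a discontinued treatment.

Without delay, giving up the right to return costs only a constant factor [8]. Caro and Yoo [4] ended their study of response delays by suggesting that this good performance might carry over to their model. We show that it does not, and we determine how many returns are needed to restore it.

Call a maximal interval of consecutive pulls of an arm a *run*. For nonnegative rewards and a constant delay $\ell\ge1$, we prove the following.

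1. With one run per arm, the worst-case ratio of optimal values is exactly $\ell+1$ (Theorem 1).
2. With $r$ runs, as the discount factor tends to one, the worst-case ratio lies between $q-1$ and $q+2$. Here $q$ solves $E[q^{-\nu}]=1/\ell$, and $\nu$ is the number of independent uniform variables on $(0,1)$ needed for their sum to exceed $r-1$. For fixed $r$, the worst case over all discount factors has order $\ell^{1/r}$ (Theorem 2).
3. For unlimited Bernoulli arms with uniform priors, as the discount factor tends to one, a cap of $r$ runs multiplies the optimal loss by an explicit factor of order $\ell^{1/(2^{r+1}-2)}$ (Theorem 3).

Section 2 sets up the model. Section 3 gives the worst-case results, Section 4 treats uniform priors, and Section 5 lists what remains open.

### 1.2. Literature Review

Farias and Madan [8] introduced irrevocable bandits. For undelayed finite-horizon problems with decreasing returns, their packing heuristic earns at least $1/8$ of the optimum. They also asked whether irrevocability is cheap for interesting classes of restless bandits. Guha and Munagala [10] improved the factor 8 to $2+\varepsilon$ for Bayesian arms. We borrow from these articles the idea of sequencing single-arm policies by their ratio of reward to work.

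Eick [7] studied a two-armed bandit with delayed responses, and Caro and Yoo [4] studied indexability and index heuristics for the multiarmed problem. We use the constant-delay model of [4], but none of its indexability results. Guha and Munagala [10] gave constant-factor policies for finite-horizon Bayesian bandits with moderate delays, using successively doubled blocks of exploration. Guha [9] recently obtained a factor tending to 2 when $\ell\log\ell$ is small relative to the horizon. These guarantees for delayed feedback impose no cap on the number of runs. To our knowledge, the cost of such a cap has not been determined before.

Our single-arm problem is a relative of online bidding. The random offset in Proposition 5 comes from that literature; see Chrobak, Kenyon, Noga, and Young [5] and the bidding functions of Degryse, Saakour, Dürr, and Angelopoulos [6]. Geometric and doubly exponential grids also occur in batched bandits (Perchet, Rigollet, Chassang, and Snowberg [11]), where the cap is on rounds of feedback. For undelayed Bernoulli arms with uniform priors and horizon $n$, Berry, Chen, Zame, Heath, and Shepp [1] gave the asymptotic lower bound $\sqrt{2n}$ on the expected number of failures. Bonald and Proutière [2] attained it with a two-target rule, which we adapt in Appendix C.

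## 2. PROBLEM DESCRIPTION

### 2.1. Model Basics

Periods are $t=0,1,\dots$, the discount factor is $\delta\in(0,1)$, and $H=1/(1-\delta)$. There are $S$ arms, of which at most $N$ distinct ones may be pulled in a period. We picture this capacity as $N$ *lanes*, each making at most one pull per period.

Arm $s$ carries a Markov chain $X_s=(X_{s,0},X_{s,1},\dots)$ with a known initial state, and a bounded reward function $R_s\ge0$. The chains are independent. Let $T_{s,n}$ be the period of the $n$th pull of arm $s$, with $T_{s,n}=\infty$ if there is none and $\delta^\infty=0$. That pull earns $R_s(X_{s,n-1})$ after $\ell\ge1$ periods. Its response $X_{s,n}$ can be used from period $T_{s,n}+\ell+1$ on. No pulls are pending initially, and policies may randomize.

Dropping the common factor $\delta^\ell$, the value of a policy is
$$V=E\sum_{s,n}\delta^{T_{s,n}}R_s(X_{s,n-1}).$$
This is the infinite-horizon version of problem (BD) in [4].

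### 2.2. The Price and a Reduction to Stopping Times

**DEFINITION:** *Let $V_r$ be the supremum of $V$ over policies that always give each arm at most $r$ runs, and let $V_\infty$ be the unrestricted supremum. The price $\Pi_r(\ell,N,\delta)$ is the supremum of $V_\infty/V_r$ over all finite collections of arms with $V_\infty>0$.*

Irrevocability is the case $r=1$. Our first step uses the classical device of turning decreasing weights into stopping times (compare Varaiya, Walrand, and Buyukkoc [12]).

**PROPOSITION 1:** *Take any policy with value $V$. Put $p_s=E\delta^{T_{s,1}}$ and discard the arms with $p_s=0$. There are randomized stopping times $\tau_s\in\{1,2,\dots,\infty\}$, each depending only on its own arm and independent randomness, such that*
$$V=\sum_sp_sv_s,\qquad \sum_sp_s(1-E\delta^{\tau_s})\le N,\tag{1}$$
*where $v_s=E\sum_{n\le\tau_s}\delta^{n-1}R_s(X_{s,n-1})$.*

**PROOF:** Given the other chains and the policy's coins, $T_{s,n}$ is a function of $X_{s,0},\dots,X_{s,n-1}$. Hence so is $g_n=E[\delta^{T_{s,n}-(n-1)}\mid X_s]$. Since $T_{s,n+1}\ge T_{s,n}+1$, we have $p_s=g_1\ge g_2\ge\cdots$.

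Let $\tau_s=\sup\{n:g_n\ge p_sU_s\}$, where the $U_s$ are independent uniforms on $(0,1)$. This is a randomized stopping time, and
$$E[\delta^{T_{s,n}}\mid X_s]=p_s\delta^{n-1}P(\tau_s\ge n\mid X_s).$$
Multiplying by the rewards and summing gives the equality in (1). Summing without the rewards and using $\sum_{s,n}\delta^{T_{s,n}}\le NH$ gives the inequality. ■

Because of the delay, an arm that is pulled without interruption overshoots a stopping time by $\ell$ pulls. Pauses reduce the overshoot. For a set $B$ of positive integers, define
$$C_B(n)=\min\big(\{b\in B:b\ge n\}\cup\{n+\ell\}\big),\qquad C_B(\infty)=\infty.$$

To *execute* $(\tau,B)$, pull the arm in consecutive periods, but after each pull numbered $b\in B$, pause at least until all responses have arrived. Retire the arm as soon as the responses show that $\tau$ has been reached. This takes $C_B(\tau)$ pulls and at most $|B|+1$ runs.

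The worst-case inflation of work is
$$\rho_r(\ell)=\sup_\tau\ \min_{|B|\le r-1}\frac{E\,C_B(\tau)}{E\,\tau},\tag{2}$$
where $\tau$ ranges over bounded positive integer-valued random variables. Note that $\rho_1(\ell)=\ell+1$, attained by $\tau\equiv1$.

## 3. STRUCTURAL RESULTS

We first construct instances that force the ratio $\rho_r(\ell)$. We then give matching upper bounds and evaluate (2).

### 3.1. A Lower Bound

The following observation shows that no policy can avoid the overshoot.

**LEMMA 1:** *Suppose that each response of an arm is a pass or a failure. Take a policy with at most $r$ runs per arm, and fix its coins and the other chains. Let $t_1,t_2,\dots$ be the arm's pull times when it always passes, and let $B=\{b:t_b+1<t_{b+1}<\infty\}$. Then $|B|\le r-1$. If the first failure is at pull $n$ and $t_{n+\ell}<\infty$, the arm is pulled at $t_1,\dots,t_{C_B(n)}$.*

**PROOF:** Each element of $B$ separates two runs. None lies in $[n,C_B(n))$, so $t_{C_B(n)}=t_n+C_B(n)-n\le t_n+\ell$. Through that period, the policy has seen only passes from this arm. ■

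**PROPOSITION 2:** *For all $\ell,r,N\ge1$,*
$$\liminf_{\delta\to1}\Pi_r(\ell,N,\delta)\ge\rho_r(\ell).$$
*This holds even for identical finite-state arms whose rewards are martingales.*

**PROOF:** Fix $\tau$ with values in $\{1,\dots,K\}$. Put $M=K+\ell$ and $c=\min_{|B|\le r-1}EC_B(\tau)\le M$.

Each arm is *good* with probability $\varepsilon$, in which case it always passes. Otherwise it first fails at a pull distributed as $\tau$. The state is either "failed" or the number of passes, capped at $K$. The reward is the posterior probability that the arm is good, which is a martingale. The value of a policy is then the expected discounted number of pulls of good arms.

*Policies with $r$ runs.* Fix an arm, condition as in Lemma 1, and let $w$ be its expected discounted number of pulls. Clearly $w\ge\delta^{t_1}$, and Lemma 1 gives $w\ge c\delta^{t_M}$. The arm's reward is
$$\varepsilon\sum_n\delta^{t_n}\le\varepsilon(M\delta^{t_1}+H\delta^{t_M})\le\varepsilon(M+H/c)w.$$
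Taking expectations and summing over the arms gives, for every $S$,
$$V_r\le\varepsilon NH(M+H/c).\tag{3}$$

*An unrestricted policy.* Each lane tests fresh arms in groups of $m$, using $K$ rounds per group. In each round it pulls every arm that has not failed once, and then idles for $\ell$ periods. An arm that survives all rounds is good, and the lane pulls one such arm forever. If none survives, the lane opens a new group.

Testing a group takes at most $K(m+\ell)$ periods. Given that the group contains no good arm, the mean duration is $D=mE\tau+K\ell$. By Jensen's inequality,
$$\lim_{S\to\infty}V_\infty\ge NH\,\frac{(1-(1-\varepsilon)^m)\,\delta^{K(m+\ell)}}{1-(1-\varepsilon)^m\delta^D}.$$

Dividing by (3) and letting $\varepsilon\to0$ yields
$$\Pi_r(\ell,N,\delta)\ge\frac{m\,\delta^{K(m+\ell)}}{(1-\delta^D)(M+H/c)}.$$
As $\delta\to1$, the right side tends to $mc/(mE\tau+K\ell)$. Let $m\to\infty$ and take the supremum over $\tau$. ■

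### 3.2. The Exact Price of Irrevocability

We use an elementary sequencing inequality.

**LEMMA 2:** *Let $z_1\ge\dots\ge z_S\ge0$ and $a_s\in[0,1]$. If $\sum_{s\le j}y_s\le1-\exp(-\sum_{s\le j}a_s)$ for every $j$, then*
$$\sum_sz_sa_s\prod_{i<s}(1-a_i)\ge\sum_sz_sy_s.$$

**PROOF:** The $j$th partial sum of $a_s\prod_{i<s}(1-a_i)$ equals $1-\prod_{s\le j}(1-a_s)$, which is at least $\sum_{s\le j}y_s$. Sum by parts. ■

One might expect to lose a factor $\ell+1$ to overshoot and a further factor to sequencing. The second loss can be avoided, because the unrestricted policy can itself start only $N$ arms per period.

**PROPOSITION 3:** *For $\ell\ge1$, every instance satisfies $V_\infty\le(\ell+1)V_1$.*

**PROOF:** Put $\rho=\ell+1$ and apply Proposition 1 to a policy of value $V$. Set
$$a_s=\frac{1-E\delta^{\tau_s+\ell}}N,\qquad z_s=\frac{v_s}{Na_s},$$
and number the arms so that $z_s$ is nonincreasing. Assign the arms independently to uniformly random lanes. Each lane executes $(\tau_s,\emptyset)$ for its arms in order, without idling.

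This policy is irrevocable. By independence and nonnegativity of rewards, it earns at least $N\sum_sz_sa_s\prod_{i<s}(1-a_i)$. Lemma 2 with $y_s=p_sa_s/\rho$ bounds this below by $V/\rho$, provided that every set $A$ of arms satisfies
$$\frac1\rho\sum_{s\in A}p_sa_s\le1-\exp\Big(-\sum_{s\in A}a_s\Big).\tag{4}$$

To prove (4), define
$$d=1-\delta^\rho,\qquad \bar p=\frac1N\sum_{s\in A}p_s,\qquad G=\frac1N\sum_{s\in A}p_s(\delta-E\delta^{\tau_s}),\qquad I(x)=\int_0^x\delta^{\lfloor u\rfloor}du.$$
Then $G\ge0$, and (1) gives $(1-\delta)\bar p+G\le1$. At most $N$ first pulls occur in a period, so $\bar p\le I(|A|/N)$. Choose $x_0\le|A|/N$ with $I(x_0)=\bar p$, and put
$$\phi(x)=\frac{d\,I(x)+\delta^\ell G}{\rho}.$$

Since $Na_s=d+\delta^\ell(\delta-E\delta^{\tau_s})$, the left side of (4) is $\phi(x_0)$, and $\sum_{s\in A}a_s\ge dx_0+\delta^\ell G$. It therefore suffices to prove
$$e^{dx}(1-\phi(x))\ge e^{-\delta^\ell G}\qquad(0\le x\le x_0).\tag{5}$$
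This holds at $x=0$, because $\rho\ge2$ and $1-g/2\ge e^{-g}$ on $[0,1]$.

For noninteger $x<x_0$, put $w=\delta^{\lfloor x\rfloor}$ and $F=(1-\delta)I(x)$. Then $F\le1-\delta w$ and $G\le1-F$. Using $1\le dH\le\rho$, we obtain
$$
\begin{aligned}
w+\rho\phi(x)&\le w+dHF+\delta^\ell(1-F)\\
&\le w+dH(1-\delta w)+\delta^\rho w\\
&=dH(1-w)+2w\ \le\ \rho.
\end{aligned}
$$
Hence $\phi'(x)=dw/\rho\le d(1-\phi(x))$. The left side of (5) is thus nondecreasing, which proves (5). ■

**THEOREM 1:** *For all $\ell,N\ge1$,*
$$\sup_\delta\Pi_1(\ell,N,\delta)=\lim_{\delta\to1}\Pi_1(\ell,N,\delta)=\ell+1.$$
*The same is true if the instances are restricted to identical Beta-Bernoulli arms.*

**PROOF:** Propositions 2 and 3 give the equalities. For $\tau\equiv1$, the arm in Proposition 2 is a coin whose success probability is 1 with probability $\varepsilon$ and 0 otherwise. This prior is the weak limit of $\mathrm{Beta}(\varepsilon h,(1-\varepsilon)h)$ as $h\to0$.

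For fixed $S$ and $T$, the joint law of the first $T$ outcomes of all arms therefore converges in total variation. Periods from $T$ on contribute at most $NH\delta^T$. So for fixed $\delta$, values converge uniformly over policies, and both $V_1$ and $V_\infty$ converge. ■

### 3.3. Policies with Several Runs

With several runs, the pauses of different arms must be interleaved. The first bound below is useful when the delay is short relative to $H$. The second does not depend on $\delta$.

**PROPOSITION 4:** *Let $r\ge2$, $\rho=\rho_r(\ell)$, and $\eta=\sqrt{2(r-1)\ell\ln(1/\delta)}$. Then*

*(i) $\displaystyle \Pi_r(\ell,N,\delta)\le e^{2\eta+\eta^2}\frac{\rho}{1-e^{-\rho}}$;*

*(ii) $\Pi_r(\ell,N,\delta)\le24r^2\ell^{1/r}$.*

**PROOF:** See Appendixes A and B. ■

It remains to evaluate $\rho_r(\ell)$. Let $U_1,U_2,\dots$ be independent uniforms on $(0,1)$, and set
$$\nu(t)=\min\{j\ge0:U_1+\dots+U_j>t\}.$$
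Define $q=q_r(\ell)\ge1$ as the unique solution of
$$E\big[q^{-\nu(r-1)}\big]=1/\ell.\tag{6}$$

**PROPOSITION 5:** *For all $\ell,r\ge1$, $\ |\rho_r(\ell)-q_r(\ell)|\le1$.*

**PROOF:** Write $\rho=\rho_r(\ell)$.

*Upper bound.* Let $y(t)=Eq^{-\nu(t)}$. This function is nonincreasing and equals 1 for $t<0$. Conditioning on $U_1$ gives
$$q\,y(t)=\int_{t-1}^ty(u)\,du\qquad(t\ge0).$$
So $y$ is continuous on $[0,\infty)$, with $y(0)=1/q$ and $y(r-1)=1/\ell$. For $U$ uniform on $(0,1)$, take
$$B=\{\lfloor\ell y(j-U)\rfloor:1\le j\le r-1\}.$$

If $n>\ell/q$, then $C_B(n)\le n+\ell\le(q+1)n$. Otherwise choose $t\in[0,r-1]$ with $\ell y(t)=n$, and let $j=\lfloor t+U\rfloor$. Then $j-U$ is uniform on $(t-1,t]$, and
$$C_B(n)\le n+\ell y(j-U).$$
Indeed, for $j=0$ the right side is $n+\ell$, while for $j\ge1$ the element $\lfloor\ell y(j-U)\rfloor$ of $B$ is at least $n$.

Thus $EC_B(n)\le(q+1)n$ for every $n$. Averaging over the law of $\tau$ in (2) gives $\rho\le q+1$.

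*Lower bound.* Consider the finite zero-sum game in which one player chooses $n\in\{1,\dots,\ell\}$ and the other chooses $B\subseteq\{1,\dots,\ell-1\}$ with $|B|\le r-1$. The second player pays $\widetilde C_B(n)/n$, where
$$\widetilde C_B(n)=\min\{b\in B\cup\{\ell\}:b\ge n\}.$$
For any pause set $B$ and $n\le\ell$, we have $\widetilde C_{B\cap[1,\ell)}(n)\le C_B(n)$. Given a mixed strategy $\pi$ of the first player, apply (2) with $P(\tau=n)\propto\pi(n)/n$. This shows that the game has value at most $\rho$. By the minimax theorem, some random $B$ satisfies $E\widetilde C_B(n)\le\rho n$ for all $n\le\ell$.

Put $m(n)=E|B\cap[n,\infty)|$ and
$$Y(t)=\#\{n\in\{1,\dots,\ell\}:m(n)>t\}\qquad(t\ge-1).$$
The function $Y$ is nonincreasing, equals $\ell$ on $[-1,0)$, and vanishes at $r-1$. For $1\le b<\ell$, it equals $b$ on $[m(b+1),m(b))$, an interval of length $P(b\in B)$.

Fix $t\ge0$ and let $n=Y(t)+1$. Then $n\le\ell$ and $m(n)\le t$. The variable $\widetilde C_B(n)$ takes each value $b\in\{n,\dots,\ell\}$ with probability at most the length of $\{Y=b\}$. These level sets partition $[-1,m(n))$. The smallest mean consistent with these bounds uses the rightmost unit of length. Hence
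$$\rho\,(Y(t)+1)\ge E\widetilde C_B(n)\ge\int_{m(n)-1}^{m(n)}Y(u)\,du\ge\int_{t-1}^tY(u)\,du.$$

Since $Z=Y+1\ge1$, it follows that $(\rho+1)Z(t)\ge EZ(t-U_1)$ for $t\ge0$. So the process
$$(\rho+1)^{-j}Z(r-1-U_1-\dots-U_j),$$
stopped at $j=\nu(r-1)$, is a bounded supermartingale. Therefore
$$1=Z(r-1)\ge(\ell+1)\,E\big[(\rho+1)^{-\nu(r-1)}\big].$$
Comparison with (6) gives $\rho+1\ge q$. ■

**THEOREM 2:** *For all $\ell,r,N\ge1$, with $\rho=\rho_r(\ell)$ and $q=q_r(\ell)$,*
$$q-1\le\rho\le\liminf_{\delta\to1}\Pi_r(\ell,N,\delta)\le\limsup_{\delta\to1}\Pi_r(\ell,N,\delta)\le\frac{\rho}{1-e^{-\rho}}\le q+2.$$
*Moreover, the following hold as $\ell\to\infty$, uniformly in $N$.*

*(i) For fixed $r$, both limits equal $(\ell/r!)^{1/r}+O(1)$.*

*(ii) For $r=r(\ell)$, the limits stay bounded if and only if $r=\Omega(\log\ell)$.*

*(iii) For fixed $r$, $\sup_\delta\Pi_r(\ell,N,\delta)=\Theta(\ell^{1/r})$.*

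**PROOF:** The displayed inequalities follow from Propositions 2–5 and the bound $\rho/(1-e^{-\rho})\le\rho+1$.

Write $\nu=\nu(r-1)$. We have $\nu\ge r$, and Wald's identity gives $E\nu\le2r$. By (6) and Jensen's inequality,
$$\ell^{1/(2r)}\le q\le\ell^{1/r},$$
which proves (ii).

Next, $P(\nu=r)=P\big(\sum_{i\le r}(1-U_i)<1\big)=1/r!$. Thus $1/\ell=q^{-r}(1/r!+O(1/q))$, which proves (i). Part (iii) follows from (i), Proposition 3, and Proposition 4(ii). ■

For example, as $\delta\to1$, permitting a single return to each arm lowers the price from $\ell+1$ to $\sqrt{\ell/2}+O(1)$.

## 4. THE BETA-BERNOULLI MODEL WITH UNIFORM PRIORS

The Beta priors in Theorem 1 are concentrated near 0 and 1. We now consider the $\mathrm{Beta}(1,1)$ prior used in the experiments of [4]. With many such arms and $\delta$ near one, almost every pull can be a success. The informative quantity is therefore the *loss*
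$$L_r=NH-\lim_{S\to\infty}V_r.$$

Let $\theta$ be an arm's failure probability and $\tau$ the index of its first failure. Then $P(\tau=n)=1/(n(n+1))$ and $E[\theta\mid\tau=n]=2/(n+2)$. Executing $(\tau,B)$ thus produces on average
$$c(B)=1+\sum_{n\ge1}\frac{2\,(C_B(n)-n)}{n(n+1)(n+2)}$$
failures. Put $c_r(\ell)=\inf_{|B|\le r-1}c(B)$ and $c_\infty(\ell)=1$.

**PROPOSITION 6:** *We have $c_1(\ell)=1+\ell/2$. For all finite $r\ge1$,*
$$\tfrac13\,\ell^{1/(2^r-1)}\le c_r(\ell)\le5\,\ell^{1/(2^r-1)}.$$

**PROOF:** We use the identity
$$\sum_{n\ge u}\frac2{n(n+1)(n+2)}=\frac1{u(u+1)}.$$
Taking $u=1$ gives $c_1$.

For the upper bound, put $a=\ell^{1/(2^r-1)}$ and $x_k=2^ka^{2^k-1}$, so that $x_0=1$ and $x_r\ge\ell$. Let $B=\{\lfloor x_k\rfloor:1\le k<r\}$. If pull $n$ belongs to the $k$th run, then $n\ge x_{k-1}$ and $C_B(n)-n\le x_k$. Hence
$$c(B)\le1+\sum_{k=1}^r\frac{x_k}{x_{k-1}^2}=1+a\sum_{k=1}^r2^{2-k}\le5a.$$

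For the lower bound, let $B=\{b_1<\dots<b_j\}$ with $j<r$, and let $c=c(B)$. Put $u_0=1$, $u_k=b_k+1$, and $u_{j+1}=\infty$. For $u_k\le n<2u_k$, we have $C_B(n)-n\ge\min(\ell,u_{k+1}-2u_k)$. By the identity, the weights of these $n$ sum to at least $1/(3u_k^2)$. Consequently,
$$\min(\ell,u_{k+1})\le3(c-1)u_k^2+2u_k\le3c\,u_k^2.$$
It follows that $\min(\ell,u_{k+1})\le3c\min(\ell,u_k)^2$. Iterating gives $\ell\le(3c)^{2^r-1}$. ■

**THEOREM 3:** *For Bernoulli arms with independent uniform priors, and fixed $\ell,N\ge1$ and $r\in\{1,2,\dots,\infty\}$,*
$$L_r\sim N\sqrt{\frac{2c_r(\ell)}{1-\delta}}\qquad(\delta\to1).$$
*In particular, $L_1/L_\infty\to\sqrt{1+\ell/2}$.*

**PROOF:** See Appendix C. ■

For $\ell=5$, the longest delay simulated in [4], irrevocability raises the asymptotic loss by about 87%. By Proposition 6, the limiting ratio $\sqrt{c_r(\ell)}$ stays bounded as $\ell\to\infty$ exactly when $r\ge\log_2\ln\ell-O(1)$.

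## 5. CONCLUSION

The constant-factor guarantee for irrevocable policies does not survive response delays. With nonnegative rewards and a constant delay $\ell\ge1$, the best possible factor is $\ell+1$, and no fixed number of returns gives a guarantee independent of $\ell$. As the discount factor tends to one, on the order of $\log\ell$ runs per arm are necessary and sufficient for such a guarantee.

Two questions remain open. For fixed $r\ge2$, we have found only the order of the worst case over all discount factors, and we do not know whether its leading constant is still $(r!)^{-1/r}$. It would also be useful to extend the results to random delays, particularly those in which responses cross over.

### References

1. Berry, D.A., Chen, R.W., Zame, A., Heath, D.C., & Shepp, L.A. (1997). Bandit problems with infinitely many arms. *Annals of Statistics* 25: 2103–2116.
2. Bonald, T. & Proutière, A. (2013). Two-target algorithms for infinite-armed bandits with Bernoulli rewards. *Advances in Neural Information Processing Systems* 26.
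3. Caro, F. & Gallien, J. (2007). Dynamic assortment with demand learning for seasonal consumer goods. *Management Science* 53: 276–292.
4. Caro, F. & Yoo, O.S. (2010). Indexability of bandit problems with response delays. *Probability in the Engineering and Informational Sciences* 24: 349–374.
5. Chrobak, M., Kenyon, C., Noga, J., & Young, N.E. (2008). Incremental medians via online bidding. *Algorithmica* 50: 455–478.
6. Degryse, M., Saakour, I., Dürr, C., & Angelopoulos, S. (2026). The Pareto frontier of randomized learning-augmented online bidding. arXiv:2605.06106.
7. Eick, S.G. (1988). The two-armed bandit with delayed responses. *Annals of Statistics* 16: 254–264.
8. Farias, V.F. & Madan, R. (2011). The irrevocable multiarmed bandit problem. *Operations Research* 59: 383–399. Preprint: arXiv:0806.4133.
9. Guha, S. (2026). Planned restlessness: Delayed meta bandits with budgets. arXiv:2610.38955.
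10. Guha, S. & Munagala, K. (2013). Approximation algorithms for Bayesian multi-armed bandit problems. arXiv:1306.3525.
11. Perchet, V., Rigollet, P., Chassang, S., & Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics* 44: 660–681.
12. Varaiya, P., Walrand, J., & Buyukkoc, C. (1985). Extensions of the multiarmed bandit problem: The discounted case. *IEEE Transactions on Automatic Control* 30: 426–439.

## APPENDIX A. Scheduling in Blocks

**PROOF OF PROPOSITION 4(i):** Apply Proposition 1 to a policy of value $V$, and fix $\rho'>\rho$.

*Choosing the pauses.* For $C\ge n$, concavity gives $1-\delta^C\le(C/n)(1-\delta^n)$. Apply (2) to weights proportional to $P(\tau_s=n)(1-\delta^n)/n$ on $n\le K$, taking $B=\emptyset$ if they all vanish. This gives a set $B$ with $|B|\le r-1$ and
$$1-E\delta^{C_B(\tau_s)}\le\rho(1-E\delta^{\tau_s})+P(K<\tau_s<\infty).$$
For large $K$, the right side is at most $\rho'(1-E\delta^{\tau_s})$. Call the resulting set $B_s$.

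Independently assign arm $s$ to one uniformly random lane with probability $p_s$, and to no lane otherwise. Fix a lane. Let $D_s=C_{B_s}(\tau_s)$ if $s$ is assigned to it, and $D_s=0$ otherwise. Put
$$a_s=1-E\delta^{D_s},\qquad\lambda_s=-\ln(1-a_s),\qquad z_s=\frac{p_sv_s}{Na_s}.$$
By (1), $\sum_sa_s\le\rho'$ and $\sum_sz_sa_s=V/N$. Number the arms so that $z_s$ is nonincreasing.

*The schedule.* Scan all the arms in order, closing a group as soon as its sum of $\lambda_s$ reaches $\eta$. Split each closed group into two blocks: its last arm, and the arms before that one. Any leftover arms form a final block. These blocks are deterministic, and each is a singleton or has $\sum\lambda_s<\eta$.

The lane processes the blocks in order, skipping arms not assigned to it. Each block takes $r$ rounds, separated by $\ell$ idle periods. In round $k$, each unretired arm of the block in turn performs the $k$th run of $(\tau_s,B_s)$. The idle periods supply all required pauses.

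*Its value.* Put $\Lambda_s=\sum_{i<s}\lambda_i$. At most $2\Lambda_s/\eta+2$ blocks come up to and including that of $s$. The idle time of each block contributes a discount $\delta^{(r-1)\ell}=e^{-\eta^2/2}$.

Apart from idle time and its own earlier pulls, arm $s$ waits at most $\sum D_i$ periods, summed over the other arms of its own and earlier blocks. This sum is independent of arm $s$, and its expected discount is at least $e^{-\Lambda_s-\eta}$. Since rewards are nonnegative, the lane earns at least
$$e^{-\eta-\eta^2}\sum_sz_sa_s\prod_{i<s}(1-a_i)^{1+\eta}.\tag{7}$$
Terms with $\Lambda_s=\infty$ are zero, so the bound covers them as well.

Let $a_s'=1-(1-a_s)^{1+\eta}$, so that $a_s\le a_s'\le e^\eta a_s$. By concavity of $1-e^{-x}$ on $[0,\rho']$, Lemma 2 applies to the $a_s'$ with $y_s=a_s(1-e^{-\rho'})/\rho'$. Thus (7) is at least
$$e^{-2\eta-\eta^2}\,\frac{1-e^{-\rho'}}{\rho'}\,\frac VN.$$
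Sum over the lanes and let $\rho'\downarrow\rho$. ■

## APPENDIX B. A Bound for Every Discount Factor

**PROOF OF PROPOSITION 4(ii):** Take a policy of value $V$. For each arm $s$, simulate that policy with the other arms replaced by private independent copies. The resulting pull times $T_{s,n}$ are independent across arms and have their original joint law with $X_s$. In particular,
$$\sum_{s,n}P(T_{s,n}=t)\le N\quad\text{for every }t.\tag{8}$$

*Tentative schedules.* Fix an arm, omit its subscript, and put $a=\lceil\ell^{1/r}\rceil$. Let $b_0=0$. For $1\le k<r$, draw $b_k-b_{k-1}$ independently and uniformly from $\{1,\dots,a^k\}$. Then $P(b_k=n)\le a^{-k}$ for all $n$ and $0\le k<r$.

For $1\le k\le r$, run $k$ starts at $T_{b_{k-1}+1}$, if that time is finite. For $k<r$, it makes pulls $b_{k-1}+1,\dots,b_k$ consecutively. These runs do not overlap, and pull $n$ is made no later than $T_n$. Every response needed to determine a starting time is therefore available in time.

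In the last run, put $m=b_{r-1}+1$ and $T_n'=T_m+n-m\le T_n$. For an independent uniform $U$, define
$$\sigma=\sup\{n\ge m:\delta^{T_n-T_n'}\ge U\}.$$
The exponent is nondecreasing in $n$, so, as in Proposition 1, $\sigma$ is a randomized stopping time. End the run after pull $\sigma+\ell$. Given everything except $U$, the mean of $\delta^{T_n'}\mathbf 1\{n\le\sigma\}$ is $\delta^{T_n}$. So the tentative schedules earn at least $V$ in total.

Finally, postpone each arm's whole schedule by an independent time $G$ with $P(G=g)=(1-\delta)\delta^g$ for $g\ge0$. This multiplies the expected reward by $1/(1+\delta)\ge1/2$.

*The load.* Before postponement, (8) bounds the expected number of arms in run $k<r$ in any one period by $a^{-(k-1)}a^kN=aN$. Likewise, the first $\ell$ periods of the last runs contribute at most $a^{-(r-1)}\ell N\le aN$. Postponement preserves these bounds.

The remaining periods of a last run are $G+T_n'+\ell$ for $m\le n\le\sigma$. Condition on $m$ and the simulated pull times. The probability that $n\le\sigma$ and $G+T_n'+\ell=t$ is then
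$$(1-\delta)\,\delta^{T_n-T_n'}\,\delta^{t-\ell-T_n'}\,\mathbf 1\{T_n'\le t-\ell\}\le(1-\delta)\,\delta^{|T_n-(t-\ell)|}.$$
By (8), the expected sum of these terms over arms and pulls is at most $2N$. The expected load in every period is thus at most $N\Lambda$, where $\Lambda=ra+2$.

*Resolving conflicts.* Independently keep each arm with probability $\kappa=1/(2r\Lambda)$ and assign it to a uniformly random lane. Follow the tentative schedules, but drop an arm permanently if its lane is taken when one of its runs should start. Break ties arbitrarily, and never interrupt a run.

Condition on a kept arm's chain, schedule, and lane. The probability that another tentative schedule in that lane covers one of its at most $r$ starting times is at most $r\kappa\Lambda=1/2$. If this does not happen, the arm completes its schedule. Hence
$$V_r\ge\frac{\kappa V}4=\frac V{8r\Lambda}.$$
For $r\ge2$ we have $\Lambda\le3r\ell^{1/r}$, which completes the proof. ■

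## APPENDIX C. Loss Under Uniform Priors

**PROOF OF THEOREM 3:**

*Lower bound.* Fix $0<c<c_r(\ell)$ and $0<\gamma<1$. The event $\{\tau>K\}$ contributes at most $(\ell+1)/(K+1)$ to $c(B)$. We can thus choose $K$ so that $\{\tau\le K\}$ contributes at least $c$ for every admissible $B$.

Put $M=K+\ell$ and $x=\gamma\sqrt{2c/H}$, and take $\delta$ close enough to one that $x<1$. The discounted number of pulls is at most $NH$, so every policy satisfies
$$NH-V\ge xNH+\sum_sE\sum_n\delta^{T_{s,n}}(\theta_s-x).\tag{9}$$

Take a policy with at most $r$ runs per arm. Fix an arm and condition as in Lemma 1. The sum $E\sum_{n\le M}\delta^{T_n}\theta$ is the expected discounted number of failures in its first $M$ pulls. The first pull and Lemma 1 give
$$E\sum_{n\le M}\delta^{T_n}\theta\ge\max\{\tfrac12\delta^{t_1},\,c\delta^{t_M}\}\ge\tfrac12(1-\gamma^2)\delta^{t_1}+\gamma^2c\,\delta^{t_M}.$$
Also, $x\sum_{n\le M}\delta^{T_n}\le Mx\delta^{t_1}$.

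For the later pulls, a union bound gives $E[\delta^{T_M}\mid\theta]\le\delta^{t_M}+M\theta\delta^{t_1}$. Since $HE(x-\theta)^+=Hx^2/2=\gamma^2c$,
$$E\sum_{n>M}\delta^{T_n}(x-\theta)\le HE\big[\delta^{T_M}(x-\theta)^+\big]\le\gamma^2c\,(\delta^{t_M}+Mx\delta^{t_1}).$$

The arm's conditional contribution to (9) is therefore at least
$$\delta^{t_1}\big[\tfrac12(1-\gamma^2)-(1+c)Mx\big].$$
This is nonnegative for $\delta$ near one, uniformly over policies and $S$. Hence $L_r\ge\gamma N\sqrt{2cH}$ for such $\delta$. As $\gamma<1$ and $c<c_r(\ell)$ were arbitrary, the lower bound follows.

*Upper bound.* First let $r$ be finite. Fix $B$ with $|B|\le r-1$ and positive integers $J,K,m$, and let $n>K$. Define a stopping time $\sigma$ as follows:

- If $\tau\le K$, set $\sigma=\tau$.
- If $\tau>K$ and the $J$th failure occurs by pull $n$, let $\sigma$ be its index.
- Otherwise set $\sigma=\infty$, and call the arm *accepted*.

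Each lane executes $(\sigma,B)$ on successive blocks of $m$ fresh arms, in rounds as in Appendix A. Its first accepted arm eventually occupies it forever. Only boundedly many arms are used by any fixed period, so the value of this policy is approached as $S\to\infty$.

The number of failures in the first $n$ pulls is uniform on $\{0,\dots,n\}$. Given that it equals $j$, the positions of the failures are uniform, and the posterior mean of $\theta$ is $(j+1)/(n+2)$. Thus, as $n\to\infty$,
$$\alpha:=P(\sigma=\infty)\sim\frac Jn,\qquad E[\theta\mid\sigma=\infty]\sim\frac{J+1}{2n}.$$

A lane's loss is its expected discounted number of failures and idle periods. It opens at most $1/(m\alpha)+1$ blocks on average, each with at most $(r-1)\ell$ idle periods. The expected number of failures of an arm, counted only if it is rejected, is at most $c(B)+(J+\ell)/(K+1)$. By Wald's identity, rejected arms and idle periods together cost at most $(1/\alpha+m)f$, where
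$$f=c(B)+\frac{J+\ell}{K+1}+\frac{(r-1)\ell}m.$$

The first accepted arm costs at most $J+HE[\theta\mid\sigma=\infty]$. Other accepted arms in its block never reach their last run, so they receive a number of pulls bounded independently of $n$ and $\delta$. Therefore
$$\frac{L_r}N\le(1+o(1))\Big(\frac{fn}J+\frac{H(J+1)}{2n}\Big)+O(1).$$
Choosing $n\sim\sqrt{HJ(J+1)/(2f)}$ gives
$$\limsup_{\delta\to1}\frac{L_r}{N\sqrt H}\le\sqrt{2f(1+1/J)}.$$
Let $m,K\to\infty$, then $J\to\infty$, and take the infimum over $B$.

Finally, $L_\infty\le L_r$ for every $r$, and the sets $B=\{1,\dots,r-1\}$ show that $c_r(\ell)\to1$ as $r\to\infty$. This gives the upper bound for $r=\infty$. ■
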